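# A short convergence proof for two inertial methods for split variational inclusions in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of convergence for the two inertial algorithms of Tang, Gibali and Cho. The split variational inclusion is assumed solvable. It is posed between a Hilbert space and a reflexive, strictly convex Banach space with Lipschitz duality mapping. For summable inertial displacements and step sizes below twice the original bound, we prove that the first algorithm converges weakly.

The original strong convergence theorem for the second algorithm is false as stated. Under the same assumptions and with nonsummable anchor weights, we prove that this algorithm converges to the minimum-norm solution if and only if that solution is zero or an explicit scalar sequence tends to zero. This covers every instance in which the original conclusion is true. The proof uses one descent inequality and one linear recursion, and needs neither Maingé's lemmas nor the usual division into monotone and nonmonotone cases.

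**Mathematics Subject Classification:** 47H05; 47J25; 65K10.

**Keywords:** Split variational inclusion problem; inertial technique; projection and contraction method; Banach spaces.

## 1 Introduction

In a split inverse problem, in the sense of Censor et al. [6], a point must solve one problem while its image under a linear operator $A$ solves another. When both problems ask for zeros of maximal monotone operators, one obtains the *split variational inclusion problem* (SVIP), see Moudafi [13]:

$$\text{find } x^* \text{ such that } 0\in B_1x^* \text{ and } 0\in B_2(Ax^*). \tag{1.1}$$

In Hilbert spaces the basic method for (1.1) is the forward-backward iteration

$$x_{n+1}=J_r^{B_1}\big(x_n-\tau A^*(I-J_r^{B_2})Ax_n\big),$$

where $J_r^B=(I+rB)^{-1}$. Chuang [7] added a correction of the projection and contraction type studied by He [10]. Tang [17] allowed $A$ to take values in a Banach space and used the inertial term of Alvarez and Attouch [1].

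Tang, Gibali and Cho [18] combined these ideas. With $U$ denoting the corrected step, defined in (3.3) below, and $w_n=x_n+\theta_n(x_n-x_{n-1})$, their two methods are

$$x_{n+1}=Uw_n \qquad\text{and}\qquad x_{n+1}=(1-\beta_n-\gamma_n)w_n+\beta_nUw_n. \tag{1.2}$$

Their main results assert weak convergence of the first [18, Theorem 3.5] and strong convergence of the second to the minimum-norm solution $p$ [18, Theorem 3.6]. The first proof uses a lemma on second-order inertial recursions. The second uses the two-case technique of Maingé [12].

The lemma of Saejung and Yotkaew [16] is a standard way to shorten the latter technique, but it moves the case analysis into a statement about real sequences. Barros et al. [3, Lemma 3.1] recently used a level-crossing argument for Halpern iterations in $\mathbb R^n$. For nonexpansive operators, anchored iterations like the second one in (1.2) are studied by Kanzow and Shehu [11] and by Dumitru and Leuştean [9]. For resolvents, Wang and Cui [19] treat the case $\liminf\beta_n>0$.

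Our aim is to reprove both results of [18] without these devices. The standing assumptions, listed in Section 3, are solvability, a Lipschitz duality mapping on a reflexive and strictly convex range space, a step size bound, and summable inertial displacements. They include the setting of [18].

One qualification is unavoidable: **Theorem 3.6 of [18] is false as stated**, because it puts no lower bound on $\beta_n$ (Example 5.1). To repair it, define

$$s_1=0,\qquad s_{n+1}=(1-\beta_n-\gamma_n)s_n+\gamma_n. \tag{1.3}$$

This is the weight carried by the anchor $0$ when the second recursion in (1.2) is unrolled. For $\beta_n,\gamma_n\ge0$ with $\beta_n+\gamma_n\le1$ and $\sum\gamma_n=\infty$, we show that $x_n\to p$ if and only if $s_np\to0$. Thus no true instance of the original theorem is lost. The idea is to measure the distance to the moving point $(1-s_n)p$ instead of $p$, which leads to a single recursion

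$$V_{n+1}\le(1-\gamma_n)V_n+\text{(summable term)}.$$

Several ingredients are known. Lemma 3.1 is the argument behind the Baillon–Haddad theorem [2], and it recovers a Lipschitz estimate of Tang [17] with half the constant. Lemma 3.2 is a form of the projection and contraction estimate of [7, 10, 18]. Theorem 3.3 follows the quasi-Fejér pattern of Combettes [8]. Testing a residual and an inner product together along a subsequence, as in (3.9), is an idea we recall from work on split problems such as Yao et al. [21]. We are not aware of an earlier use of the moving point, or of the resulting criterion.

Section 2 contains the background and Section 3 the proofs. Section 4 treats split common fixed points, Section 5 gives two examples, and Section 6 concludes.

## 2 Preliminaries

Let $E$ be a real reflexive, strictly convex and smooth Banach space. Its normalized duality mapping $J_E:E\to E^*$ is the Gâteaux derivative of the convex function $\varphi=\frac12\|\cdot\|^2$, and $\langle u,J_Eu\rangle=\|u\|^2=\|J_Eu\|^2$. If $J_E$ is $c$-Lipschitz, convexity and integration along a segment give

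$$\varphi(u)+\langle h,J_Eu\rangle\le\varphi(u+h)\le\varphi(u)+\langle h,J_Eu\rangle+\tfrac c2\|h\|^2\qquad(u,h\in E). \tag{2.1}$$

Let $B:E\to2^{E^*}$ be maximal monotone and $\mu>0$. By the theorem of Browder and Rockafellar [5, 15], for each $u\in E$ there is a unique point $Q_\mu^Bu$ such that

$$J_E(u-Q_\mu^Bu)\in\mu B(Q_\mu^Bu). \tag{2.2}$$

This defines the *metric resolvent* $Q_\mu^B=(I+\mu J_E^{-1}B)^{-1}$. In a Hilbert space it equals $J_\mu^B$.

By maximality, $0\in Bq$ if and only if $\langle v-q,v^*\rangle\ge0$ for all $(v,v^*)$ in the graph of $B$. Hence $B^{-1}(0)$ is closed and convex. Passing to the limit in $\langle v-u_n,v^*-u_n^*\rangle\ge0$ also gives

$$u_n\rightharpoonup q,\quad u_n^*\in Bu_n,\quad\|u_n^*\|\to0\quad\Longrightarrow\quad0\in Bq. \tag{2.3}$$

If $C$ is a nonempty closed convex subset of a Hilbert space $H$, its point of minimum norm $p=P_C(0)$ satisfies

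$$\langle p,p-q\rangle\le0\qquad(q\in C). \tag{2.4}$$

We need two classical lemmas, and include their proofs.

**Lemma 2.1** (cf. Xu [20]). *Let $t_n\in[0,1]$ and $\eta_n\ge0$, with $\sum t_n=\infty$ and $\sum\eta_n<\infty$. If real numbers $a_n$ satisfy $a_{n+1}\le(1-t_n)a_n+\eta_n$ for all large $n$, then $\limsup a_n\le0$.*

*Proof.* For large $m$ and $n>m$, induction gives $a_n\le a_m\prod_{j=m}^{n-1}(1-t_j)+\sum_{j\ge m}\eta_j$. Let $n\to\infty$ and then $m\to\infty$. □

**Lemma 2.2** (Opial [14]). *Let $\emptyset\ne C\subset H$. If $\lim\|x_n-z\|$ exists for every $z\in C$ and all weak cluster points of $\{x_n\}$ lie in $C$, then $\{x_n\}$ converges weakly to a point of $C$.*

*Proof.* The sequence is bounded. If $q,q'$ are weak cluster points, expanding $\|x_n-q\|^2-\|x_n-q'\|^2$ shows that $\langle x_n,q-q'\rangle$ converges. Its limit equals both $\langle q,q-q'\rangle$ and $\langle q',q-q'\rangle$, so $q=q'$. □

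## 3 Main results

The following assumptions hold throughout this section.

- **(A1)** $H$ is a real Hilbert space. $E$ is a real reflexive, strictly convex and smooth Banach space, and $J_E$ is $c$-Lipschitz.
- **(A2)** $B_1:H\to2^H$ and $B_2:E\to2^{E^*}$ are maximal monotone, $A:H\to E$ is bounded and linear, and the solution set $\Omega$ of (1.1) is nonempty.
- **(A3)** The constants $r,\mu,\tau>0$ satisfy $\kappa:=\tau c\|A\|^2<1$.
- **(A4)** The numbers $\theta_n\ge0$ satisfy $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, where $\sum\epsilon_n<\infty$.

These assumptions follow from those of [18]. There $E$ is 2-uniformly convex, hence reflexive and strictly convex. The Lipschitz constant $c$ of $J_E$ enters through the step size rule $\tau<1/L$ with $L=2c\|A\|^2$, which says that $\kappa<1/2$. The rule for $\theta_n$ in [18] implies (A4).

The set $\Omega=B_1^{-1}(0)\cap A^{-1}(B_2^{-1}(0))$ is closed and convex. Write

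$$Q=Q_\mu^{B_2},\qquad R=I-Q,\qquad T=A^*J_ERA. \tag{3.1}$$

For $w\in H$, define

$$y=J_r^{B_1}(w-\tau Tw),\qquad d=w-y-\tau(Tw-Ty), \tag{3.2}$$

and

$$Uw=w-\alpha d,\qquad\alpha=\frac{\langle w-y,d\rangle}{\|d\|^2}. \tag{3.3}$$

When $d=0$ the value of $\alpha$ does not affect $Uw=w$, and we take $\alpha=1/2$. The methods of [18] can now be stated as follows.

**Algorithm 1.** Choose $x_0,x_1\in H$. For $n\ge1$, compute

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=Uw_n.$$

**Algorithm 2.** Choose $x_0,x_1\in H$ and $\beta_n,\gamma_n\ge0$ with $\lambda_n:=1-\beta_n-\gamma_n\ge0$. For $n\ge1$, compute

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\lambda_nw_n+\beta_nUw_n.$$

The only property of the inertial term that we use is $\|w_n-x_n\|\le\epsilon_n$.

### 3.1 Convergence analysis

**Lemma 3.1.** *The mapping $\tau T$ is $\kappa$-Lipschitz.*

*Proof.* It suffices to show that $J_ER$ is $c$-Lipschitz. Let $u,u'\in E$ and put $a=Ru$, $b=Ru'$, $f=J_Ea-J_Eb$. For $h\in E$, bounding $\varphi(b+h)$ and $\varphi(a-h)$ from both sides by (2.1) gives

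$$\begin{aligned}
\varphi(a)+\langle b+h-a,J_Ea\rangle&\le\varphi(b)+\langle h,J_Eb\rangle+\tfrac c2\|h\|^2,\\
\varphi(b)+\langle a-h-b,J_Eb\rangle&\le\varphi(a)-\langle h,J_Ea\rangle+\tfrac c2\|h\|^2.
\end{aligned}$$

Their sum is $2\langle h,f\rangle-c\|h\|^2\le\langle a-b,f\rangle$, and the supremum of the left side over $h$ is $\|f\|^2/c$. By (2.2) and monotonicity, $\langle Qu-Qu',f\rangle\ge0$. Therefore

$$\|f\|^2/c\le\langle a-b,f\rangle\le\langle u-u',f\rangle\le\|u-u'\|\,\|f\|. \qquad\square$$

The next lemma contains all that the convergence proofs need to know about $U$.

**Lemma 3.2.** *With $y$ as in (3.2), put $\rho(w)=\frac{1-\kappa^2}{4}\|w-y\|^2+\tau\|RAy\|^2$.*

*(i) For all $w\in H$ and $z\in\Omega$, we have $\|Uw-z\|^2\le\|w-z\|^2-\rho(w)$.*

*(ii) If $w_n\rightharpoonup q$ and $\rho(w_n)\to0$, then $q\in\Omega$.*

*Proof.* The definitions of the two resolvents give

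$$d-\tau Ty\in rB_1y,\qquad J_ERAy\in\mu B_2(QAy). \tag{3.4}$$

(i) Since $0\in B_1z$ and $0\in B_2(Az)$, monotonicity of $B_1$ and then of $B_2$ yields

$$\langle y-z,d\rangle\ge\tau\langle Ay-Az,J_ERAy\rangle\ge\tau\langle Ay-QAy,J_ERAy\rangle=\tau\|RAy\|^2.$$

By Lemma 3.1, $\|w-y-d\|\le\kappa\|w-y\|$. Squaring gives

$$2\langle w-y,d\rangle\ge\|d\|^2+(1-\kappa^2)\|w-y\|^2,$$

and in particular $\alpha\ge1/2$. Using $\alpha\|d\|^2=\langle w-y,d\rangle$, we obtain

$$\|w-z\|^2-\|Uw-z\|^2=\alpha\langle w-y,d\rangle+2\alpha\langle y-z,d\rangle\ge\rho(w).$$

(ii) Let $y_n,d_n$ correspond to $w_n$. Then $w_n-y_n\to0$ and $RAy_n\to0$. Hence $y_n\rightharpoonup q$ and $QAy_n\rightharpoonup Aq$, while $d_n$, $J_ERAy_n$ and $Ty_n$ tend to zero in norm. Apply (2.3) to both inclusions in (3.4). □

**Theorem 3.3.** *Under (A1)–(A4), the sequence generated by Algorithm 1 converges weakly to a point of $\Omega$.*

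*Proof.* Let $z\in\Omega$. By Lemma 3.2(i),

$$\|w_{n+1}-z\|\le\|x_{n+1}-z\|+\epsilon_{n+1}\le\|w_n-z\|+\epsilon_{n+1}.$$

Thus $\|w_n-z\|+\sum_{j>n}\epsilon_j$ is nonincreasing, so $\|w_n-z\|$ converges, and $\|x_n-z\|$ has the same limit. Consequently

$$0\le\rho(w_n)\le\|w_n-z\|^2-\|x_{n+1}-z\|^2\to0.$$

By Lemma 3.2(ii), the weak cluster points of $\{w_n\}$, which are those of $\{x_n\}$, lie in $\Omega$. Lemma 2.2 finishes the proof. □

**Theorem 3.4.** *Assume (A1)–(A4) and $\sum\gamma_n=\infty$. Let $p=P_\Omega(0)$, and define $s_n$ by (1.3). The sequence generated by Algorithm 2 converges strongly to $p$ if and only if $s_np\to0$, that is, if and only if $s_n\to0$ or $0\in\Omega$.*

*Proof.* We have

$$x_{n+1}-p=\lambda_n(w_n-p)+\beta_n(Uw_n-p)-\gamma_np. \tag{3.5}$$

Lemma 3.2(i) therefore gives $\|w_{n+1}-p\|\le\max\{\|w_n-p\|,\|p\|\}+\epsilon_{n+1}$, so $\{w_n\}$ is bounded. Since $s_n\in[0,1]$, the sequence

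$$e_n=w_n-(1-s_n)p$$

is bounded too. Adding $s_{n+1}p=\lambda_ns_np+\gamma_np$ to (3.5) cancels the anchor term and leaves

$$\big\|e_{n+1}-\lambda_ne_n-\beta_n(Uw_n-p)\big\|\le\epsilon_{n+1}. \tag{3.6}$$

*Sufficiency.* Suppose that $s_np\to0$, and fix $\delta>0$. We claim that

$$\|Uw_n-p\|^2\le\|e_n\|^2+\delta s_n\qquad\text{for all large } n. \tag{3.7}$$

Lemma 3.2(i) and the expansion of $\|e_n\|^2=\|w_n-p+s_np\|^2$ give

$$\|Uw_n-p\|^2\le\|e_n\|^2+2s_n\langle p,p-w_n\rangle-\rho(w_n). \tag{3.8}$$

If (3.7) fails, there is therefore a subsequence along which $w_n\rightharpoonup q$ and

$$\rho(w_n)+\delta s_n<2s_n\langle p,p-w_n\rangle. \tag{3.9}$$

The right side tends to zero, so $q\in\Omega$ by Lemma 3.2(ii). But (3.9) also forces $s_n>0$ and $\delta<2\langle p,p-w_n\rangle$. Hence $\langle p,p-q\rangle\ge\delta/2$, contradicting (2.4). This proves (3.7).

Put $K=2\sup_n\|e_n\|$. We use the inequality $\|u\|^2\le\|v\|^2+2\|u\|\,\|u-v\|$ and the convexity of $\|\cdot\|^2$, with $\lambda_n+\beta_n=1-\gamma_n\le1$. For large $n$, (3.6) and (3.7) then give

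$$\begin{aligned}
\|e_{n+1}\|^2&\le\lambda_n\|e_n\|^2+\beta_n\|Uw_n-p\|^2+K\epsilon_{n+1}\\
&\le(1-\gamma_n)\|e_n\|^2+\delta\beta_ns_n+K\epsilon_{n+1}.
\end{aligned}$$

Add $\delta$ times the identity $s_{n+1}-1=(1-\gamma_n)(s_n-1)-\beta_ns_n$, which is (1.3). For $V_n=\|e_n\|^2+\delta(s_n-1)$, the result is

$$V_{n+1}\le(1-\gamma_n)V_n+K\epsilon_{n+1}.$$

Lemma 2.1 yields $\limsup\|e_n\|^2\le\delta$. As $\delta$ is arbitrary, $e_n\to0$. Hence $w_n\to p$ and $x_n\to p$.

*Necessity.* Suppose that $x_n\to p$, and fix $\delta>0$. For large $n$ we have $\|Uw_n-p\|\le\|w_n-p\|\le\delta$, so (3.6) gives

$$\|e_{n+1}\|-\delta\le\lambda_n(\|e_n\|-\delta)+\epsilon_{n+1}.$$

Lemma 2.1, with $t_n=\beta_n+\gamma_n$, yields $\limsup\|e_n\|\le\delta$. Thus $e_n\to0$, and $s_np=e_n-(w_n-p)\to0$. □

**Corollary 3.5.** *Assume (A1)–(A4), $\sum\gamma_n=\infty$ and $\gamma_n=o(\beta_n)$. Then Algorithm 2 converges strongly to $P_\Omega(0)$. In particular, Theorem 3.6 of [18] holds once $\liminf\beta_n>0$ is added to its hypotheses.*

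*Proof.* Let $\delta>0$. For large $n$ we have $\gamma_n\le\delta\beta_n$, and hence $s_{n+1}-\delta\le\lambda_n(s_n-\delta)$. Lemma 2.1 gives $s_n\to0$, and Theorem 3.4 applies. □

The hypothesis $\epsilon_n=o(\gamma_n)$ of [18] has not been used.

## 4 Application

Let $H$ and $E$ be real Hilbert spaces, so that $c=1$, and let $A:H\to E$ be bounded and linear. Given $S_1:H\to H$ and $S_2:E\to E$, the *split common fixed point problem* asks for

$$x^*\in\operatorname{Fix}(S_1)\quad\text{with}\quad Ax^*\in\operatorname{Fix}(S_2). \tag{4.1}$$

A mapping $S$ is *pseudo-contractive* if $I-S$ is monotone. Strict pseudo-contractions, considered in [18], are continuous and pseudo-contractive.

**Theorem 4.1.** *Let $S_1,S_2$ be continuous and pseudo-contractive, and suppose that (4.1) has a solution. Put $B_i=I-S_i$ and assume (A3) and (A4). Then Algorithm 1 converges weakly to a solution of (4.1). If also $\sum\gamma_n=\infty$ and $s_n\to0$, then Algorithm 2 converges strongly to the solution of minimum norm.*

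*Proof.* A continuous monotone mapping defined on a whole Hilbert space is maximal monotone [4, Chapter 20], and $B_i^{-1}(0)=\operatorname{Fix}(S_i)$. Apply Theorems 3.3 and 3.4. □

## 5 Examples

**Example 5.1** (the original strong convergence statement fails). Let $H=E=\mathbb R$, $A=I$, $B_1x=x-1$ and $B_2=0$, so that $\Omega=\{1\}$. Take $r=\mu=1$ and $\tau=1/4$. Then $T=0$ and $Uw=(w+1)/2$. Choose

$$\beta_n=\gamma_n=\frac1{n+2},\qquad\epsilon_n=\frac1{(n+1)^2},\qquad x_0=x_1=\frac13.$$

Then $\beta_n+\gamma_n<1$, $\gamma_n\to0$, $\sum\gamma_n=\infty$, $\sum\epsilon_n<\infty$ and $\epsilon_n=o(\gamma_n)$. With any admissible $\theta_n$, all hypotheses of [18, Theorem 3.6] hold. However, induction gives

$$x_{n+1}=(1-2\gamma_n)\cdot\tfrac13+\gamma_n\cdot\tfrac23=\tfrac13,$$

so the limit is not a solution.

The error in [18] occurs in its inequality (3.19). The three-point identity used there produces the coefficient $\beta_n(1-\beta_n-\gamma_n)$, and the factor $\beta_n$ is dropped.

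**Example 5.2** (the criterion is weaker than the ratio condition). Let $\gamma_n=1/(n+2)$. Put $\beta_n=1/2$ for odd $n$ and $\beta_n=\gamma_n$ for even $n$. Then $\liminf\beta_n=0$ and $\gamma_n/\beta_n\not\to0$. For odd $n$, (1.3) gives

$$s_{n+1}\le\tfrac12s_n+\gamma_n,\qquad s_{n+2}\le\tfrac12s_n+2\gamma_n.$$

Hence $s_n\to0$, and Theorem 3.4 gives strong convergence for every problem satisfying (A1)–(A4).

The parameters in the numerical experiments of [18] satisfy $\beta_n\to1$ and $\gamma_n\to0$, so they meet the ratio condition of Corollary 3.5.

## 6 Conclusion

Under (A1)–(A4), the convergence of both algorithms rests on Lemma 3.2. The weak convergence theorem of [18] follows in a few lines, for a step size range twice as large. When $\sum\gamma_n=\infty$, comparison with $(1-s_n)p$ replaces the case analysis in the strong convergence proof. It also shows that $s_np\to0$ is exactly the hypothesis missing from the original statement.

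## References

[1] Alvarez F., Attouch H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **9**, 3–11 (2001).

[2] Baillon J.-B., Haddad G.: Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel J. Math.* **26**, 137–150 (1977).

[3] Barros P., Behling R., Guigues V., Santos L.-R.: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. *arXiv:2601.14451* (2026).

[4] Bauschke H.H., Combettes P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed. *Springer*, Cham (2017).

[5] Browder F.E.: Nonlinear maximal monotone operators in Banach space. *Math. Ann.* **175**, 89–113 (1968).

[6] Censor Y., Gibali A., Reich S.: Algorithms for the split variational inequality problem. *Numer. Algorithms* **59**, 301–323 (2012).

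[7] Chuang C.S.: Hybrid inertial proximal algorithm for the split variational inclusion problem in Hilbert spaces with applications. *Optimization* **66**, 777–792 (2017).

[8] Combettes P.L.: Quasi-Fejérian analysis of some optimization algorithms. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 115–152. *Elsevier*, Amsterdam (2001).

[9] Dumitru N., Leuştean L.: Rates of metastability for a generalization of the Halpern iteration. *arXiv:2611.27798* (2026).

[10] He B.S.: A class of projection and contraction methods for monotone variational inequalities. *Appl. Math. Optim.* **35**, 69–76 (1997).

[11] Kanzow C., Shehu Y.: Generalized Krasnoselskii–Mann-type iterations for nonexpansive mappings in Hilbert spaces. *Comput. Optim. Appl.* **67**, 595–620 (2017).

[12] Maingé P.E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **16**, 899–912 (2008).

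[13] Moudafi A.: Split monotone variational inclusions. *J. Optim. Theory Appl.* **150**, 275–283 (2011).

[14] Opial Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **73**, 591–597 (1967).

[15] Rockafellar R.T.: On the maximality of sums of nonlinear monotone operators. *Trans. Amer. Math. Soc.* **149**, 75–88 (1970).

[16] Saejung S., Yotkaew P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **75**, 742–750 (2012).

[17] Tang Y.: New inertial algorithm for solving split common null point problem in Banach spaces. *J. Inequal. Appl.* **2019**:17 (2019).

[18] Tang Y., Gibali A., Cho Y.J.: Simple inertial methods for solving split variational inclusions in Banach spaces. Manuscript. All statements and numbering quoted here refer to this version.

[19] Wang F., Cui H.: On the contraction-proximal point algorithms with multi-parameters. *J. Global Optim.* **54**, 485–491 (2012).

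[20] Xu H.K.: Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **66**, 240–256 (2002).

[21] Yao Y., Liou Y.C., Postolache M.: Self-adaptive algorithms for the split problem of the demicontractive operators. *Optimization* **67**, 1309–1319 (2018).
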